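# Existence and Continuity of the $s$-Concave Rényi Projection via Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Han and Wellner (2016) on approximation by $s$-concave densities, $-1/(d+1)<s<0$. The Rényi projection of a probability measure $Q$ on $\mathbb R^d$ exists, and is then unique, exactly when $Q$ has a first moment and is not carried by a hyperplane. Under Wasserstein convergence the projected densities converge pointwise, in weighted $L_1$ and supremum norms, and together with their directional derivatives. The proof attaches to each convex function a convex set in $\mathbb R^{d+1}$. A bound on the divergence functional traps this set between two balls, so Blaschke's selection theorem applies. All the modes of convergence then follow from Hausdorff convergence of the sets.

## 1. Introduction

### 1.1. Overview

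For $s<0$, a density on $\mathbb R^d$ is $s$-concave if it can be written as $g^{1/s}$ with $g:\mathbb R^d\to[0,\infty]$ convex. This class contains the log-concave densities and also allows polynomial tails. Koenker and Mizera (2010) proposed to fit such a density to a probability measure $Q$ by solving

$$
L(Q):=\inf_{g\in\mathcal G}L(g,Q),\qquad L(g,Q):=\int g\,\mathrm dQ+\frac1p\int_{\mathbb R^d}g^{-p}\,\mathrm dx,\tag{1.1}
$$

where $p=-1-1/s$. Here $\mathcal G$ consists of the lower semicontinuous convex functions $g:\mathbb R^d\to[0,\infty]$ that are finite on some non-empty open set and tend to infinity as $\|x\|\to\infty$.

For log-concave densities, existence and continuity of the corresponding projection are due to Dümbgen, Samworth and Schuhmacher (2011), and Barber and Samworth (2021) made the continuity quantitative. Han and Wellner (2016) established existence and continuity for (1.1) in their Theorems 2.2 and 2.5. Their proof works with the functions $g$ and uses more than a dozen auxiliary results. It needs separate estimates to keep $g$ bounded above locally, bounded away from zero, and growing linearly. Uniform convergence requires a further study of weakly convergent $s$-concave measures.

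In this paper we prove both theorems in full by working with the set

$$
K(g):=\operatorname{cl}\{(tx,t):x\in\mathbb R^d,\ t>0,\ tg(x)\le1\}\subset\mathbb R^{d+1}.\tag{1.2}
$$

The first term of $L(g,Q)$ is an average of the gauge of $K(g)$, so bounding it puts a ball inside $K(g)$. The second term is a weighted volume of $K(g)$, so bounding it as well puts $K(g)$ inside a ball. This last inclusion gives positivity and linear growth of $g$ at once. Moreover, Hausdorff convergence of these sets gives inequalities between the functions on all of $\mathbb R^d$. No separate estimates for the tails or the boundary of the domain are needed.

Several ingredients come from earlier work. The set (1.2) is the closure of a sublevel set of the perspective of $g$, a classical construction (Rockafellar, 1970). A symmetrized version and its weighted volume were used by Fradelizi, Gozlan, Sadovsky and Zugmeyer (2023) for Mahler-type inequalities. Klartag (2015) relates negative powers of convex functions to bodies in $\mathbb R^{d+1}$ in a different variational problem. The points that produce our inner ball belong to the lift zonoid of Koshevoy and Mosler (1998). Applying Blaschke's theorem to a minimizing sequence is standard for Minkowski problems (Schneider, 2014). From Dümbgen, Samworth and Schuhmacher (2011) and Han and Wellner (2016) we keep the plan of matching an upper and a lower bound for $L(Q_n)$, obtained respectively from a Lipschitz minorant and by subtracting a multiple of $\|x\|$. The short arguments for uniqueness and normalization are also the usual ones.

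Section 2 states the theorems, and Section 3 states the facts about convex bodies from which they follow. Section 4 compares the two proofs. All proofs are in Section 5, and the textbook facts they use are listed in Section 6.

### 1.2. Notation

Throughout, $-1/(d+1)<s<0$ and $r:=-1/s$, so that $p=r-1>d$. Negative powers of $0$ and $\infty$ are $\infty$ and $0$, respectively.

Put $m(Q):=\int\|x\|\,\mathrm dQ$, and let $\mathcal Q_1$ be the class of probability measures with $m(Q)<\infty$. Let $\mathcal Q_0$ be the class of probability measures not carried by an affine hyperplane. Equivalently, their convex support has non-empty interior.

We write $\bar x:=(x,1)$ for $x\in\mathbb R^d$, $H:=\mathbb R^d\times(0,\infty)$, and $B$ for the closed unit ball of $\mathbb R^{d+1}$. The class $\mathcal K$ consists of the compact convex sets $K$ with non-empty interior and $0\in K\subset\operatorname{cl}H$. Convergence $K_n\to K$ is in the Hausdorff sense: for each $\epsilon>0$, eventually $K_n\subset K+\epsilon B$ and $K\subset K_n+\epsilon B$.

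## 2. Theoretical properties of the Rényi projection

### 2.1. Existence and uniqueness

The first theorem contains Lemma 2.1, Theorem 2.2 and Lemma 2.3 of Han and Wellner (2016).

**Theorem 2.1.**

1. For $Q\in\mathcal Q_0$, the value $L(Q)$ is finite exactly when $Q\in\mathcal Q_1$.
2. The functional $L(\cdot,Q)$ attains a finite minimum on $\mathcal G$ exactly when $Q\in\mathcal Q_0\cap\mathcal Q_1$.
3. In that case the minimizer $g(\cdot|Q)$ is unique and bounded away from zero, and $g(\cdot|Q)^{1/s}$ is a bounded probability density.

### 2.2. Weighted global convergence

Let $\nabla_\xi$ denote the one-sided derivative in direction $\xi$. Let $\mathcal D_f$ be the set of points of $\operatorname{int}\{f>0\}$ at which $f$ is differentiable.

**Theorem 2.2.** Let $Q_n\in\mathcal Q_0$ converge weakly to $Q\in\mathcal Q_0\cap\mathcal Q_1$. Then $m(Q)\le\liminf_n m(Q_n)$, and

$$
m(Q_n)\to m(Q)\quad\Longleftrightarrow\quad L(Q_n)\to L(Q).\tag{2.1}
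$$

Suppose these conditions hold. Then $f_n:=g(\cdot|Q_n)^{1/s}$ is defined for large $n$ and converges to $f:=g(\cdot|Q)^{1/s}$ in the following senses.

**(a)** For every $y\in\mathbb R^d$, $\limsup_{n\to\infty,\,x\to y}f_n(x)\le f(y)$. For $y\notin\partial\{f>0\}$, $\lim_{n\to\infty,\,x\to y}f_n(x)=f(y)$.

**(b)** If $\kappa<r-d$, then

$$
\int(1+\|x\|)^\kappa|f_n(x)-f(x)|\,\mathrm dx\to0.
$$

**(c)** If $\kappa<r$ and $S$ is a closed set of continuity points of $f$, then

$$
\sup_{x\in S}(1+\|x\|)^\kappa|f_n(x)-f(x)|\to0.
$$

**(d)** If $T\subset\mathcal D_f$ is compact, then

$$
\sup_{x\in T,\ \|\xi\|=1}|\nabla_\xi f_n(x)-\nabla_\xi f(x)|\to0.
$$

**Remark 2.3.** This is Theorem 2.5 of Han and Wellner (2016), except that they require $T\subset\operatorname{int}\mathcal D_f$ in (d). Weak convergence together with $m(Q_n)\to m(Q)$ is convergence in the Wasserstein metric of order one.

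## 3. Limit behavior of the associated convex bodies

### 3.1. From functions to bodies

Let $K\subset\mathbb R^{d+1}$ be closed and convex with $0\in K$. Its gauge is $\|z\|_K:=\inf\{a>0:z\in aK\}$. Put $g_K(x):=\|\bar x\|_K$, so that

$$
t\bar x\in K\iff tg_K(x)\le1\qquad(t>0).\tag{3.1}
$$

Enlarging $K$ decreases $g_K$. In particular,

$$
K\subset RB\quad\Longrightarrow\quad g_K(x)\ge\|\bar x\|/R=(1+\|x\|^2)^{1/2}/R.\tag{3.2}
$$

Let $\mu$ be the measure on $\mathbb R^{d+1}$ with density $t^{p-d-1}$ at $(y,t)\in H$ and density zero elsewhere. It is finite on bounded sets because $p>d$.

**Lemma 3.1.**

1. For $g\in\mathcal G$, the set $K(g)$ is closed and convex, contains $0$, and satisfies $g_{K(g)}=g$. For $K\in\mathcal K$, we have $g_K\in\mathcal G$ and $K(g_K)=K$.
2. For every closed convex $K\ni0$, we have $\frac1p\int g_K^{-p}\,\mathrm dx=\mu(K)$.
3. Let $K\in\mathcal K$, $K\subset RB$ and $0<\epsilon\le1$. Then $g_{K+\epsilon B}$ is a continuous member of $\mathcal G$, and
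$$
\|\bar x\|/(R+1)\le g_{K+\epsilon B}(x)\le\|\bar x\|/\epsilon.
$$
As $\epsilon\searrow0$, we have $g_{K+\epsilon B}\nearrow g_K$ pointwise and $\mu(K+\epsilon B)\searrow\mu(K)$.

### 3.2. Compactness via the dimensionality condition

The only geometric estimate we need is the following.

**Lemma 3.2.** Let $Q_n$ converge weakly to $Q\in\mathcal Q_0$, and let $g_n\in\mathcal G$ satisfy $L(g_n,Q_n)\le M<\infty$. Then, for all large $n$, the sets $K(g_n)$ contain a fixed ball of positive radius and lie in a fixed ball $RB$.

It leads to a single statement that yields both existence and continuity.

**Theorem 3.3.** Under the hypotheses of Lemma 3.2, there are $h\in\mathcal G$, $c>0$ and a subsequence along which $K(g_n)\to K(h)\in\mathcal K$ and

$$
\lim_n L(g_n,Q_n)\ \ge\ L(h,Q)+c\Big(\lim_n m(Q_n)-m(Q)\Big)\ \ge\ L(h,Q),\tag{3.3}
$$

where both limits exist and are finite.

### 3.3. Modes of convergence

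**Theorem 3.4.** If $K_n,K\in\mathcal K$ and $K_n\to K$, then $f_n:=g_{K_n}^{-r}$ and $f:=g_K^{-r}$ satisfy (a)–(d) of Theorem 2.2.

## 4. Discussion

### 4.1. Comparison with the original proof

The table shows what takes the place of each group of auxiliary results. Numbers in the middle column refer to the arXiv version of Han and Wellner (2016).

| Purpose | Original proof | Present proof |
|---|---|---|
| Local upper bound for $g_n$ | Semicontinuity of a depth function (Lemma 7.9) | Jensen's inequality |
| Linear growth and positivity | Level-set and simplex estimates (Lemmas 7.10–7.12, 7.14, 7.15) | Disjoint translates of one ball |
| Passage to the limit | Lipschitz approximation, selection of convex functions (Lemmas 7.8, 7.13), Skorohod representation | Blaschke's theorem and $K_n\subset K+\epsilon B$ |
| Weighted uniform convergence | Weak limits of $s$-concave measures, tail and boundary estimates (Lemmas 3.2, 3.5, 6.2, 6.3, 7.1, 7.16) | (3.1) and (3.2) |
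| Derivatives | A cited result on convergence of subdifferentials | Two difference quotients |

### 4.2. Scope of the argument

The condition $s>-1/(d+1)$ has a simple meaning here: it says that $\mu$ is finite on bounded sets. The construction relies on the homogeneity of $u\mapsto u^{-p}$ and does not apply as it stands at $s=0$. We do not treat the separate results of Han and Wellner on characterizations, on the limit $s\nearrow0$, or on pointwise limit distributions.

## 5. Proofs

Section 5.1 uses the results of Section 3. Their proofs, in Section 5.2, rely only on Section 6.

### 5.1. Proofs for Section 2

**Proof of Theorem 2.1.** If $Q\in\mathcal Q_1$, then $L(1+\|\cdot\|,Q)<\infty$ because $p>d$. Conversely, let $Q\in\mathcal Q_0$ and $L(g,Q)<\infty$. Lemma 3.2 for constant sequences and (3.2) give

$$
K(g)\in\mathcal K\quad\text{and}\quad g(x)\ge\|\bar x\|/R\quad\text{for some }R<\infty.\tag{5.1}
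$$

Hence $m(Q)<\infty$, which proves part 1.

Suppose $Q$ is carried by a hyperplane $E$. Adding $\operatorname{dist}(\cdot,E)$ to $g$ strictly lowers any finite value $L(g,Q)$, so no finite minimum is attained. With part 1, this proves necessity in part 2. For sufficiency, apply Theorem 3.3 to $Q_n=Q$ and a minimizing sequence. By (3.3), the limit $h$ is a minimizer.

Now let $g$ be any minimizer. By (5.1), $g\ge1/R$, and $g^{-r}$ is bounded and integrable. For $|u|\le1/(2R)$ we have $g+u\in\mathcal G$ and $g+u\ge g/2$. We may therefore differentiate under the integral:

$$
0=\frac{\mathrm d}{\mathrm du}L(g+u,Q)\Big|_{u=0}=1-\int g^{-r}\,\mathrm dx.
$$

Finally, let $h$ be a second minimizer. The convex set $\{g+h<\infty\}$ has full $Q$-measure and so has non-empty interior. Thus $(g+h)/2\in\mathcal G$. For distinct $u,v\in(0,\infty]$ we have $((u+v)/2)^{-p}<(u^{-p}+v^{-p})/2$, so minimality forces $g=h$ Lebesgue-almost everywhere. By (3.1), $K(g)$ and $K(h)$ differ by a null set. Each is the closure of its interior, so they coincide, and $g=h$. ∎

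**Proof of Theorem 2.2.** The inequality $m(Q)\le\liminf_n m(Q_n)$ is an instance of (F1). Put $g:=g(\cdot|Q)$ and $K:=K(g)$, which lies in $\mathcal K$ by (5.1). We first show that either side of (2.1) implies

$$
\limsup_n L(Q_n)\le L(Q).\tag{5.2}
$$

For the right side this is immediate. Suppose $m(Q_n)\to m(Q)$. By Lemma 3.1(3), the function $(1+\|x\|)/\epsilon-g_{K+\epsilon B}(x)$ is continuous and non-negative. Applying (F1) to it gives

$$
\limsup_n\int g_{K+\epsilon B}\,\mathrm dQ_n\le\int g_{K+\epsilon B}\,\mathrm dQ\le\int g\,\mathrm dQ.
$$

Hence $\limsup_nL(Q_n)\le\int g\,\mathrm dQ+\mu(K+\epsilon B)$, and (5.2) follows as $\epsilon\searrow0$.

Now assume (5.2). By Theorem 2.1, $g_n:=g(\cdot|Q_n)$ exists for large $n$. By Theorem 3.3, every subsequence has a further subsequence along which $K(g_n)\to K(h)$ for some $h\in\mathcal G$, with

$$
L(Q)\ge\lim_nL(Q_n)\ge L(h,Q)+c\Big(\lim_nm(Q_n)-m(Q)\Big)\ge L(h,Q)\ge L(Q).
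$$

Equality holds throughout. Thus $h=g$ by uniqueness, and along the further subsequence

$$
L(Q_n)\to L(Q),\qquad m(Q_n)\to m(Q),\qquad K(g_n)\to K.
$$

Since the first subsequence was arbitrary, these limits hold along the whole sequence. The first two prove (2.1), and the third gives (a)–(d) by Theorem 3.4. ∎

### 5.2. Proofs for Section 3

**Proof of Lemma 3.1.** (1) The perspective $(y,t)\mapsto tg(y/t)$ is convex and lower semicontinuous on $H$. The set where it is at most $1$ is therefore convex and relatively closed in $H$, and so equals $K(g)\cap H$. Letting $t\searrow0$ in (1.2) at a point where $g$ is finite shows that $0\in K(g)$. Comparison with (3.1) gives $g_{K(g)}=g$.

For $K\in\mathcal K$, the function $g_K$ is convex and lower semicontinuous, and tends to infinity by (3.2). It is finite on the non-empty open set $\{y/t:(y,t)\in\operatorname{int}K\}$, so $g_K\in\mathcal G$. Also $K(g_K)=\operatorname{cl}(K\cap H)=K$, since $\operatorname{int}K\subset H$.

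(2) The substitution $y=tx$ and (3.1) give

$$
\mu(K)=\int_{\mathbb R^d}\int_0^{1/g_K(x)}t^{p-1}\,\mathrm dt\,\mathrm dx=\frac1p\int g_K^{-p}\,\mathrm dx.
$$

(3) The two bounds follow from $\epsilon B\subset K+\epsilon B\subset(R+1)B$. They show that the convex function $g_{K+\epsilon B}$ is finite, hence continuous, and belongs to $\mathcal G$. As $\epsilon\searrow0$, the sets $K+\epsilon B$ decrease to $K$. This gives the first limit by (3.1), and the second because $\mu(K+B)<\infty$. ∎

**Proof of Lemma 3.2.** Write $K_n:=K(g_n)$.

*The inner ball.* Let $w$ range over the compactly supported continuous functions $\mathbb R^d\to[0,1]$. The vectors $\int w(x)\bar x\,\mathrm dQ$ span $\mathbb R^{d+1}$. Indeed, if $v$ is orthogonal to all of them, then the affine function $x\mapsto\langle v,\bar x\rangle$ vanishes on the support of $Q$, and so $v=0$. Choose $w_0,\dots,w_d$ for which these vectors form a basis, and put $z_{i,n}:=M^{-1}\int w_i(x)\bar x\,\mathrm dQ_n$. By Jensen's inequality,

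$$
\|z_{i,n}\|_{K_n}\le\frac1M\int\|w_i(x)\bar x\|_{K_n}\,\mathrm dQ_n\le\frac1M\int g_n\,\mathrm dQ_n\le1.
$$

Thus $K_n\supset\operatorname{conv}\{0,z_{0,n},\dots,z_{d,n}\}$. By weak convergence, these sets tend to a simplex of dimension $d+1$ in $\operatorname{cl}H$. By Lemma 6.1, they eventually contain a fixed small closed ball in $H$. Write this ball as $2D$, where $D\subset H$ is a closed ball with diameter in $(0,1)$.

*The outer ball.* Let $[a,b]\subset(0,\infty)$ be the range of the last coordinate on $D$. Take $z\in K_n\setminus\{0\}$ and put $u:=z/\|z\|$. For integers $0\le j\le\|z\|/2$, the balls

$$
D+ju=\tfrac12(2D+2ju)
$$

are disjoint. They lie in $K_n$ because $K_n$ contains $2D$ and the segment $[0,z]$. The last coordinate of $u$ is in $[0,1]$, so on $D+ju$ we have $a\le t\le b+j$, and hence $t^{p-d-1}\ge a^{p-d}/(b+j)$. By Lemma 3.1(2),

$$
M\ge\mu(K_n)\ge a^{p-d}\operatorname{vol}(D)\sum_{0\le j\le\|z\|/2}\frac1{b+j}.
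$$

The harmonic series diverges, so $\|z\|$ is bounded independently of $z$ and $n$. ∎

**Proof of Theorem 3.3.** By Lemma 3.2, eventually $K_n:=K(g_n)\subset RB$, and then $m(Q_n)\le RM$ by (3.2). Using (F2), pass to a subsequence along which $K_n\to K$ and both $L(g_n,Q_n)$ and $m(Q_n)$ converge. The set $K$ contains $0$ and the inner ball, and lies in $RB\cap\operatorname{cl}H$. Thus $K\in\mathcal K$, and $K=K(h)$ with $h:=g_K\in\mathcal G$. By (F1), $m(Q)\le\lim_nm(Q_n)<\infty$, which gives the second inequality in (3.3).

Put $c:=1/(R+1)$ and fix $0<\epsilon\le1$. Eventually $K_n\subset K+\epsilon B$, so

$$
g_n(x)\ge g_{K+\epsilon B}(x)\ge c\|x\|\qquad\text{for all }x\in\mathbb R^d.
$$

Apply (F1) to $g_{K+\epsilon B}-c\|\cdot\|$, and then let $\epsilon\searrow0$. Monotone convergence gives

$$
\liminf_n\int(g_n-c\|x\|)\,\mathrm dQ_n\ge\int(h-c\|x\|)\,\mathrm dQ.
$$

By Lemma 6.1 and Fatou's lemma, $\liminf_n\mu(K_n)\ge\mu(\operatorname{int}K)=\mu(K)$. Adding these two inequalities and using Lemma 3.1(2) gives the first inequality in (3.3). ∎

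**Proof of Theorem 3.4.** Write $g_n:=g_{K_n}$ and $g:=g_K$. All the bodies lie in one ball $RB$, so (3.2) gives

$$
\max\{f_n(x),f(x)\}\le R^r\|\bar x\|^{-r}.\tag{5.3}
$$

(a) Fix $y\in\mathbb R^d$ and $t>0$. If $tg(y)>1$, then $t\bar y\notin K$, so some neighborhood of $t\bar y$ eventually misses $K_n$. By (3.1), $g_n(x)>1/t$ for large $n$ and $x$ near $y$. Letting $1/t\nearrow g(y)$ proves the first assertion.

Next, let $f$ be continuous at $y$ with $f(y)>0$. If $tg(y)<1$, then $t\bar y\in\operatorname{int}K$ by (3.1) and the continuity of $g$ at $y$. By Lemma 6.1, some neighborhood of $t\bar y$ eventually lies in $K_n$. Hence $g_n(x)\le1/t$ for large $n$ and $x$ near $y$. Letting $1/t\searrow g(y)$ and using the first assertion, which also covers the case $f(y)=0$, we obtain

$$
\lim_{n\to\infty,\,x\to y}f_n(x)=f(y)\quad\text{at every continuity point }y\text{ of }f.\tag{5.4}
$$

By (F3), every $y\notin\partial\{f>0\}$ is such a point.

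(b) The convex set $\{f>0\}$ has a null boundary, so $f_n\to f$ almost everywhere. By (5.3), dominated convergence applies when $\kappa<r-d$.

(c) Suppose that, along a subsequence, there are $x_n\in S$ with $(1+\|x_n\|)^\kappa|f_n(x_n)-f(x_n)|\ge\eta>0$. Since $\kappa<r$, (5.3) shows that $(x_n)$ is bounded, so we may assume $x_n\to y\in S$. By (5.4) and continuity, both $f_n(x_n)$ and $f(x_n)$ tend to $f(y)$, a contradiction.

(d) Apply (c) to a compact neighborhood of $T$ inside $\operatorname{int}\{f>0\}$. On this neighborhood $g_n$ is eventually finite and converges uniformly to $g$. In particular, $\nabla_\xi f_n=-rg_n^{-r-1}\nabla_\xi g_n$ on $T$ for large $n$.

Let $x_n\to y$ in $T$, and let $\xi_n\to\xi$ be unit vectors. For small $u>0$, convexity gives

$$
\frac{g_n(x_n)-g_n(x_n-u\xi_n)}u\le\nabla_{\xi_n}g_n(x_n)\le\frac{g_n(x_n+u\xi_n)-g_n(x_n)}u.
$$

Let $n\to\infty$ and then $u\searrow0$. Both bounds tend to $\nabla_\xi g(y)$, because $g$ is differentiable at $y$. Hence $\nabla_{\xi_n}f_n(x_n)\to\nabla_\xi f(y)$. The same argument with $g$ in place of $g_n$ gives $\nabla_{\xi_n}f(x_n)\to\nabla_\xi f(y)$, so the difference tends to zero. This reasoning applies along any subsequence, and compactness of $T\times\{\|\xi\|=1\}$ gives (d). ∎

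## 6. Appendix: auxiliary convex analysis

Besides Jensen's inequality and the convergence theorems of integration, we use the following textbook facts.

**(F1) Portmanteau inequality.** If $Q_n\to Q$ weakly and $\varphi\ge0$ is continuous, then $\int\varphi\,\mathrm dQ\le\liminf_n\int\varphi\,\mathrm dQ_n$. This follows by applying weak convergence to $\min\{\varphi,k\}$ and letting $k\to\infty$.

**(F2) Blaschke's selection theorem.** A sequence of non-empty compact convex subsets of a fixed Euclidean ball has a subsequence converging in the Hausdorff sense to a non-empty compact convex set (Schneider, 2014, Section 1.8).

**(F3) Basic convexity** (Rockafellar, 1970; Schneider, 2014).

- A convex function is continuous and has finite one-sided directional derivatives on the interior of the set where it is finite. Its perspective is convex.
- A convex set has a Lebesgue-null boundary, and lies in a hyperplane if its interior is empty. A closed convex set with non-empty interior is the closure of that interior.
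- The gauge of a closed convex set $K\ni0$ is lower semicontinuous, convex and positively homogeneous, and $K=\{z:\|z\|_K\le1\}$.

We also use the following standard consequence of separation.

**Lemma 6.1.** Let $K_n\to K$ be compact convex sets. Every compact set $C\subset\operatorname{int}K$ lies in $K_n$ for all large $n$.

**Proof.** Choose $\delta>0$ with $C+\delta B\subset K$. For large $n$ we then have $C+\delta B\subset K_n+\delta B$. Hence the supremum of any linear functional over $C$ is at most its supremum over $K_n$. The separation theorem gives $C\subset K_n$. ∎
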